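# Actively Learning Queries under Unknown DL-Lite Ontologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a union of conjunctive queries and a DL-Lite ontology can be learned together in polynomial time from membership and equivalence queries. The learner knows the signature and the arity. It observes only the certain answers of the pair, and identifies the pair up to equivalence. The ontology may contain conjunctions of bounded width, but no role inclusions. With role inclusions and qualified existential restrictions, as in OWL 2 QL, the same holds for unions of ELI queries, provided that the learner has an NP oracle for evaluating its own hypotheses. Equivalence queries are necessary, and the bound on the width cannot be dropped unless NP = RP. The main technical ingredients are generalization operations that remain complete when they are computed from an ontology with wrong axioms.

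## 1 Introduction

An ontology-mediated query (OMQ) is a pair $(\mathcal O,q)$ of a description logic (DL) ontology and a database query [6]. A domain expert can often tell which answers such a pair should return on given data without being able to write down either component. Angluin's exact learning [3] models this situation. A learner interrogates an oracle, here the expert, and must identify a target efficiently no matter which truthful replies it receives.

The two components have so far been learned separately. In ontology learning, the learner asks about subsumptions [17] or about the answers to queries of its own choice [18,19]. The queries are also visible in ontology fitting [15]. In query learning, the ontology is handed to the learner. Under this assumption, Funk, Jung, and Lutz learn ELI queries (ELIQs) under DL-Lite ontologies [12], under extensions with role inclusions [14] and with conjunction [13], and they learn restricted conjunctive queries (CQs) under EL ontologies [11]. In this paper we remove the assumption for DL-Lite. We know of no earlier exact learning result for DLs in which both components are unknown.

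Our learner receives a finite signature $\Sigma$, an arity, and a finite set $\mathcal P$ of axioms, the *pool*. The target is an OMQ $(\mathcal O,q_T)$ with $\mathcal O\subseteq\mathcal P$. Targets, hypotheses, and ABoxes may use all symbols of $\Sigma$ and no others.

- A *membership query* asks whether $\mathcal A,\mathcal O\models q_T(\bar a)$ for an ABox $\mathcal A$ and a tuple $\bar a$.
- An *equivalence query* proposes an OMQ. If it has the same certain answers as the target on all ABoxes, the learner has succeeded. Otherwise the oracle returns some $(\mathcal A,\bar a)$ on which the two differ.

*Polynomial time* means that the time spent up to any moment is polynomial in the sizes of $\Sigma$, $\mathcal P$, $q_T$, and the largest counterexample seen by then. The pool may be a draft ontology that is suspected to contain errors. It may also carry no information at all: DL-Lite has only polynomially many axioms over $\Sigma$, and the pool can contain them all.

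We prove the following, where $k=|\mathcal P\setminus\mathcal O|$ is the number of wrong axioms.

1. For pools in DL-Lite$_{\mathrm{horn}}$, targets whose query is any union of CQs (UCQ) are learnable in polynomial time (Theorem 1). In particular, this holds for entirely unknown DL-Lite ontologies.
2. For pools that also contain role inclusions and ELI concepts on right-hand sides, targets whose query is a union of ELIQs are learnable in polynomial time with at most $k$ calls to a reasoner for an NP search problem (Theorem 3). This covers entirely unknown ontologies in the DL underlying OWL 2 QL.
3. The dependence on the size of $\mathcal P$ in Point 1 cannot be replaced by the size of $\mathcal O$ unless NP = RP (Theorem 2).
4. For a single ELIQ and inclusions without conjunction on the left, $2k+2$ equivalence queries suffice (Theorem 3). A learner that poses polynomially many queries needs $\Omega(k/\log k)$ of them in the worst case (Theorem 4).

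Two comparisons may help to place these results. First, a known ontology is the case $k=0$. There, Point 1 gives the learnability of CQs asked about in [12,14], and Point 2 combines the role inclusions of [14] with the conjunctions of [13]. Second, one could ignore the ontology and learn a UCQ rewriting of the target by the method of ten Cate, Dalmau, and Kolaitis [9]. That takes exponential time: for a conjunction of $n$ concept names with one subconcept each, the rewriting has $2^n$ disjuncts.

The difficulty is that the learner cannot ask whether an axiom holds. An axiom shows its effect only inside a match of the unknown query. We therefore start from the whole pool and delete an axiom whenever we catch it turning a negative example into a positive one. This strategy goes back to Shapiro [20] and Angluin [2]. It does not by itself allow us to run a learner for known ontologies with the current guess $\mathcal H\supseteq\mathcal O$. The oracle reasons with $\mathcal O$, and writing out the relevant consequences of $\mathcal H$ for it may take exponential space.

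Our generalization operations avoid this. They write out only one layer of existential consequences of $\mathcal H$, and the true ontology regenerates everything below that layer which the target needs. They adapt the products of [9], the frontiers of ten Cate and Dalmau [8], the compensation step of [12,14], and the idea from [13] of letting counterexamples guide generalization. All proofs are in the appendix.

## 2 Preliminaries

**Ontologies and Queries.** A *role* is a role name $r$ or its inverse $r^-$. A *basic concept* is $\top$, a concept name, or $\exists R$ with $R$ a role. Let $\beta$ be the number of basic concepts over $\Sigma$. A *DL-Lite$^{\mathrm H}_{\mathrm{horn}}$ ontology* is a finite set of *inclusions*
$$L\sqsubseteq A,\qquad L\sqsubseteq\exists R.C,\qquad R\sqsubseteq S$$
and *constraints* $L\sqsubseteq\bot$ and $R\sqcap S\sqsubseteq\bot$. Here $A$ is a concept name, $C$ is an ELI concept, $R,S$ are roles, and $L$ is a conjunction of basic concepts, viewed as a set. We call $|L|$ the *width* of the axiom. We use three fragments; see [5,7].

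- *DL-Lite$_{\mathrm{horn}}$* has no role inclusions and requires $C=\top$.
- *DL-Lite$_R$* has inclusions of width one and constraints of width at most two, and $C$ is $\top$ or a concept name. This logic underlies OWL 2 QL.
- *DL-Lite*, the logic of [12], is the intersection of the two.

CQs may be Boolean or disconnected and may repeat answer variables. An *ELIQ* is a unary CQ whose role atoms form a tree without loops or parallel atoms. The empty union counts as a query. On an ABox that is unsatisfiable w.r.t. the ontology, every tuple is a certain answer.

We treat two settings in parallel. The *UCQ setting* has DL-Lite$_{\mathrm{horn}}$ ontologies and arbitrary UCQs. The *tree setting* has DL-Lite$^{\mathrm H}_{\mathrm{horn}}$ ontologies and unions of ELIQs.

**Structures.** A *structure* has a set of elements, a tuple of *answer elements*, and assertions $B(a)$ and $r(a,b)$, with $B$ a basic concept. We identify $r^-(b,a)$ with $r(a,b)$. In the UCQ setting only, there are also assertions $\langle B\rangle$, which state that some element satisfies $B$. We tacitly add $\top(a)$ for every element $a$, and $\exists R(a)$ whenever $R(a,b)$ is present. The *label* $\ell(a)$ is the set of all $B$ with $B(a)$. Homomorphisms, written $\to$, preserve all assertions and the answer tuple.

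A finite structure can be read both as an ABox with a candidate answer and as a CQ. Before giving it to the oracle, we replace assertions $\exists R(a)$ and $\langle B\rangle$ by fresh witnesses. We write $p-y$ for the result of deleting from $p$ the element $y$ and the assertions that mention it. This keeps the labels of all other elements, and all assertions $\langle B\rangle$.

**Saturation.** Let $\mathcal H$ be an ontology. The relation $\sqsubseteq_{\mathcal H}$ is the least preorder on roles that contains the role inclusions of $\mathcal H$ and is closed under inverting both sides. A set $t$ of basic concepts is *$\mathcal H$-closed* if $\top\in t$ and the following hold:

- $L\subseteq t$ and $L\sqsubseteq A\in\mathcal H$ imply $A\in t$;
- $L\subseteq t$ and $L\sqsubseteq\exists R.C\in\mathcal H$ imply $\exists R\in t$;
- $\exists R\in t$ and $R\sqsubseteq_{\mathcal H}S$ imply $\exists S\in t$.

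Let $\mathrm{cl}_{\mathcal H}(B)$ be the least such set that contains $B$. A structure is *$\mathcal H$-saturated* if its labels are $\mathcal H$-closed and its role assertions are closed under $\sqsubseteq_{\mathcal H}$. In the UCQ setting, it must also contain $\langle\top\rangle$ and be closed under the rules
$$B(a)\Rightarrow\langle B\rangle,\qquad \langle\exists R\rangle\Rightarrow\langle\exists R^-\rangle,\qquad \langle B\rangle\Rightarrow\langle B'\rangle\ \text{ for } B'\in\mathrm{cl}_{\mathcal H}(B).$$
The least saturated extension $\mathrm{sat}_{\mathcal H}(\mathcal A)$ is computable in polynomial time. Saturatedness is preserved by deleting elements, by direct products, and by removing axioms from $\mathcal H$.

**Universal Models.** To build $\mathcal U_{\mathcal A,\mathcal H}$, start with $\mathrm{sat}_{\mathcal H}(\mathcal A)$. For each assertion $\langle B\rangle$, add a fresh isolated element $c_B$ with label $\mathrm{cl}_{\mathcal H}(B)$. The elements present at this point are the *origins*.

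Then *expand* every element $d$, old or new, once. Consider the concepts $\exists R.\top$ with $\exists R\in\ell(d)$, and the concepts $\exists R.C$ such that $L\sqsubseteq\exists R.C\in\mathcal H$ for some $L\subseteq\ell(d)$. Attach to $d$ one fresh copy of each, viewed as a tree, and saturate. As an exception, skip $\exists R.\top$ if $d$ is not an origin and already has an $R$-neighbor.

An *initial part* is the structure reached after finitely many expansions. We represent elements by their paths from the origins, so an initial part that contains given elements is computable in polynomial time. Of the following facts, the first is the standard property of the chase [7]. The others are immediate from the construction.

- **(U1)** $\mathcal A$ is satisfiable w.r.t. $\mathcal H$ iff $\mathcal U_{\mathcal A,\mathcal H}$ violates no constraint of $\mathcal H$. In that case $\mathcal A,\mathcal H\models q$ iff $q\to\mathcal U_{\mathcal A,\mathcal H}$, for every CQ $q$. If $\mathcal H'\subseteq\mathcal H$, then every homomorphism to $\mathcal U_{\mathcal B,\mathcal H}$ from $\mathcal A$, or from an initial part of $\mathcal U_{\mathcal A,\mathcal H'}$, extends to $\mathcal U_{\mathcal A,\mathcal H'}$.
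- **(U2)** Expansion adds no assertion $\langle B\rangle$ and no assertion that mentions only old elements. The tree below an origin depends only on the origin's label.
- **(U3)** The label, the edges, and the expansion of a non-origin depend only on its position in the concept $\exists R.C$ that introduced it. Expanding all origins and one element per position thus gives, in polynomial time, an initial part that exhibits every label and every violated constraint of $\mathcal U_{\mathcal A,\mathcal H}$. We call it the *skeleton*.
- **(U4)** In the UCQ setting, the elements are the *traces* $dR_1\cdots R_j$, $j\ge0$, where $d$ is an origin, $\exists R_1\in\ell(d)$, $\exists R_{i+1}\in\mathrm{cl}_{\mathcal H}(\exists R_i^-)$, and $R_{i+1}\ne R_i^-$. A trace $\tau R$ has label $\mathrm{cl}_{\mathcal H}(\exists R^-)$ and is joined to $\tau$ by $R(\tau,\tau R)$ only. The map $\tau Rw\mapsto c_{\exists R^-}w$ embeds its subtree below $c_{\exists R^-}$.

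## 3 Refuting Axioms

We describe the part of the learner that is common to both settings. Let $q_T$ have $m$ disjuncts with at most $n$ variables each. Throughout, $\mathcal O\subseteq\mathcal H\subseteq\mathcal P$. A finite structure $\mathcal A$ is *positive* if $\mathcal A,\mathcal O\models q_T$, and *negative* otherwise. One membership query decides which. By (U1),
$$\text{if $\mathcal B$ is positive and $\mathcal B\to\mathcal U_{\mathcal A,\mathcal O}$, then $\mathcal A$ is positive.}\tag{1}$$

**Lemma 1.** *Given a negative structure $\mathcal A$ and an initial part of $\mathcal U_{\mathcal A,\mathcal H}$ that is positive or violates a constraint of $\mathcal H$, the learner can find an axiom of $\mathcal H\setminus\mathcal O$ in polynomial time.*

An *$\mathcal H$-tree* is an $\mathcal H$-saturated structure with two properties. Its underlying graph is a tree without loops, rooted at the single answer element. Moreover, each non-root $z$ has a role $R_z$ such that the roles from the parent of $z$ to $z$ are exactly the $S$ with $R_z\sqsubseteq_{\mathcal H}S$. Keeping only the edges $R_z$ gives an ELIQ that is equivalent under $\mathcal H$. In hypotheses we use this ELIQ.

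**Definition 1.** A *candidate* is a finite positive structure $p$ that is $\mathcal H$-saturated and satisfiable w.r.t. $\mathcal H$, and such that $p-y$ is negative for every non-answer element $y$. In the tree setting, $p$ must also be an $\mathcal H$-tree. A disjunct $q$ of $q_T$ *supports* $p$ if $q\to\mathcal U_{p,\mathcal O}$.

**Lemma 2.** *Every candidate is supported by some disjunct and has at most $n$ elements.*

The *rank* of a candidate with $i$ elements and $j$ assertions is $(i,-j)$, ordered lexicographically. By Lemma 2, the number $N$ of possible ranks is polynomial in $n+|\Sigma|$. The next lemma says that a generalization w.r.t. $\mathcal H$ that fails to make progress exposes a wrong axiom, unless it changes nothing.

**Lemma 3.** *There is a polynomial time procedure* compare$(p',p,g)$ *that takes candidates $p',p$ and a homomorphism $g:p'\to\mathcal U_{p,\mathcal H}$ and has the following property. Unless it finds an axiom of $\mathcal H\setminus\mathcal O$, either $p'$ has higher rank than $p$ or $g$ is an isomorphism from $p'$ onto $p$.*

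**Algorithm 1** (learning an OMQ from a pool $\mathcal P$). Set $\mathcal H:=\mathcal P$ and $\Phi:=\emptyset$, and repeat the following.

1. Pose the equivalence query $(\mathcal H,\bigvee\Phi)$. If it is confirmed, return it. Otherwise let $\mathcal A$ be the counterexample.
2. If $\mathcal A$ is negative, use Lemma 1 to find an axiom of $\mathcal H\setminus\mathcal O$.
3. If $\mathcal A$ is positive, add the candidate generalize$(\mathcal A)$ to $\Phi$.

Whenever an axiom of $\mathcal H\setminus\mathcal O$ is found, in Step 2 or inside generalize, delete it from $\mathcal H$, reset $\Phi:=\emptyset$, and go to Step 1.

A *phase* is a maximal period in which $\mathcal H$ does not change. There are at most $k+1$ phases.

In Step 2, the hypothesis accepts $\mathcal A$. Either the skeleton of $\mathcal U_{\mathcal A,\mathcal H}$ violates a constraint, and Lemma 1 applies to it, or some $p\in\Phi$ maps to $\mathcal U_{\mathcal A,\mathcal H}$. In the second case, every initial part to which $p$ maps is positive, and Lemma 1 applies once we have found one. In Step 3, the hypothesis rejects $\mathcal A$, so
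$$\mathcal A\text{ is satisfiable w.r.t. }\mathcal H\text{ and no member of }\Phi\text{ maps to }\mathcal U_{\mathcal A,\mathcal H}.\tag{2}$$
For each setting, it remains to find the initial part in Step 2, to define generalize, and to bound the length of a phase.

The target need not determine $\mathcal O$, but the ontology returned is canonical. The proof of Lemma 1 applies to every $\mathcal O'\subseteq\mathcal P$ such that the target is equivalent to some $(\mathcal O',q')$. The final $\mathcal H$ is therefore the unique largest such ontology.

## 4 Learning UCQs

**Theorem 1.** *Given a DL-Lite$_{\mathrm{horn}}$ pool $\mathcal P$, OMQs $(\mathcal O,q_T)$ with $\mathcal O\subseteq\mathcal P$ and $q_T$ a UCQ are polynomial time learnable using membership and equivalence queries. Each hypothesis consists of a subset of $\mathcal P$ and a UCQ.*

There are only polynomially many DL-Lite$_{\mathrm{horn}}$ axioms of any fixed width over $\Sigma$, which gives the following.

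**Corollary 1.** *For every fixed $w$, OMQs that consist of a UCQ and a DL-Lite$_{\mathrm{horn}}$ ontology of width at most $w$ are polynomial time learnable using membership and equivalence queries, given only $\Sigma$ and the arity. This includes all DL-Lite ontologies.*

We would like to generalize by taking products of universal models, but these may be infinite. We replace one factor by a finite quotient that is tailored to the current candidate. The quotient remembers a suffix of each trace, as in string matching automata [1].

**Lemma 4.** *Given finite structures $p$ and $\mathcal A$, one can compute in polynomial time an initial part $\mathcal I$ of $\mathcal U_{\mathcal A,\mathcal H}$ and a finite $\mathcal H$-saturated structure $\mathcal M(p,\mathcal A)$ such that*

1. *$\mathcal U_{\mathcal A,\mathcal H}\to\mathcal M(p,\mathcal A)$;*
2. *every homomorphism $p\to\mathcal M(p,\mathcal A)$ can be turned into a homomorphism $p\to\mathcal I$ in polynomial time.*

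In particular, $p\to\mathcal U_{\mathcal A,\mathcal H}$ implies $p\to\mathcal I$. In Step 2 of Algorithm 1, we can thus compute $\mathcal I$ for each $p\in\Phi$ and use membership queries to pick a positive one.

Of the other factor, we keep only the origins and one further layer. Let $p$ be a candidate, let $\hat p$ be the restriction of $\mathcal U_{p,\mathcal H}$ to its origins, and let $\mathcal M$ be finite and $\mathcal H$-saturated. Define
$$p\otimes\mathcal M=\mathrm{sat}_{\mathcal H}\Big((\hat p\times\mathcal M)\ \cup\ \{R((d,e),dR)\mid (d,e)\in\hat p\times\mathcal M,\ \exists R\in\ell((d,e))\}\Big),$$
with the answer tuple of the direct product. Note that the element $dR$ is shared by the pairs with first component $d$. Put $\pi(d,e)=d$ and $\pi(dR)=dR$.

**Lemma 5.**

1. *$\pi$ is a homomorphism $p\otimes\mathcal M\to\mathcal U_{p,\mathcal H}$, and the restriction of $p\otimes\mathcal M$ to pairs is $\hat p\times\mathcal M$.*
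2. *If a disjunct $q$ supports $p$ and $q\to\mathcal M$, then $p\otimes\mathcal M$ is positive.*

**The generalize subroutine.** Let minimize delete non-answer elements one at a time, as long as the structure stays positive. On input $\mathcal A$, set $p:=\text{minimize}(\mathrm{sat}_{\mathcal H}(\mathcal A))$. Then go through the members $p_i$ of $\Phi$ and do the following.

1. Let $\mathcal M=\mathcal M(p,p_i)$. If $p\otimes\mathcal M$ is negative, proceed to the next member.
2. Let $p'=\text{minimize}(p\otimes\mathcal M)$ and call compare$(p',p,\pi)$. If $p'$ has higher rank than $p$, set $p:=p'$ and start again with the first member of $\Phi$.
3. Otherwise $\pi$ is an isomorphism from $p'$ onto $p$, so $p'$ consists of pairs. The inverse of $\pi$ followed by the second projection is a homomorphism $p\to\mathcal M$. Turn it into $g:p\to\mathcal U_{p_i,\mathcal H}$ by Lemma 4, and call compare$(p,p_i,g)$.

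After a complete pass through $\Phi$, return $p$.

**Lemma 6.** *The subroutine runs in polynomial time. Unless it finds a wrong axiom, it returns a candidate whose rank exceeds that of every member of $\Phi$ with which it shares a supporting disjunct.*

Within a phase, the candidates supported by a fixed disjunct thus have increasing ranks. By Lemma 2, a phase adds at most $mN$ candidates. This proves Theorem 1.

We next observe that Corollary 1 needs the bound on the width. This is so although propositional Horn theories are learnable on their own [4], as are queries under known DL-Lite$_{\mathrm{horn}}$ ontologies.

**Theorem 2.** *Unless NP = RP, no algorithm with membership and equivalence queries learns all OMQs $(\mathcal O,Z(x))$, where $Z$ is a concept name and $\mathcal O$ is a DL-Lite$_{\mathrm{horn}}$ ontology without roles, in time polynomial in the sizes of $\Sigma$, $\mathcal O$, and the counterexamples. Here a hypothesis may be any DL-Lite$_{\mathrm{horn}}$ ontology with a UCQ, both over $\Sigma$.*

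## 5 Learning Unions of ELIQs

We turn to the tree setting, in which even evaluating a single ELIQ is NP-hard [16]. A *reasoner* takes $\mathcal H$, $\Phi$, and $\mathcal A$, and returns a homomorphism from a member of $\Phi$ to $\mathcal U_{\mathcal A,\mathcal H}$ if there is one. This is an NP search problem, since the image of an ELIQ is connected and contains the answer element.

**Theorem 3.** *Given a DL-Lite$^{\mathrm H}_{\mathrm{horn}}$ pool $\mathcal P$, OMQs $(\mathcal O,q_T)$ with $\mathcal O\subseteq\mathcal P$ and $q_T$ a union of $m$ ELIQs are learnable in polynomial time using membership queries, equivalence queries, and at most $k=|\mathcal P\setminus\mathcal O|$ calls to a reasoner. Moreover:*

1. *Each hypothesis consists of a subset of $\mathcal P$ and a union of ELIQs. If $m=1$ is known, the union has at most one disjunct.*
2. *If $\mathcal P$ is in DL-Lite$_{\mathrm{horn}}$, no reasoner is needed.*
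3. *If all concept inclusions in $\mathcal P$ have width one, at most $(m+1)(k+1)$ equivalence queries are posed.*

**Corollary 2.** *OMQs that consist of a DL-Lite$_R$ ontology and a union of ELIQs are learnable, given only $\Sigma$, with polynomially many membership and equivalence queries of polynomial size. The learner runs in polynomial time with an NP oracle.*

The reasoner is used only in Step 2 of Algorithm 1, where its homomorphism yields the required initial part. Each call thus leads to the deletion of an axiom. For DL-Lite$_{\mathrm{horn}}$ pools, we carry out Step 2 as in Section 4 instead. To define generalize, we first need a way to turn positive structures into trees.

**Lemma 7.** *There is a procedure* treeify *that takes a finite positive structure $\mathcal B$, which is $\mathcal H$-saturated and satisfiable w.r.t. $\mathcal H$, and computes a candidate $p$ with a homomorphism $p\to\mathcal B$. It runs in time polynomial in $n$ and the sizes of $\mathcal B$ and $\mathcal H$.*

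With conjunction, a label can have exponentially many minimal weakenings [12]. We try only those suggested by a family $G$ of $\mathcal H$-closed sets. Let $p$ be a candidate with root $x$. Let $p^+$ be the initial part of $\mathcal U_{p,\mathcal H}$ in which exactly the elements of $p$ have been expanded. The structure $\mathcal F$ has the elements of $p^+$, with their labels, and the following *weak copies* of each $y\in p$:

- $(y,t)$ with label $\ell(y)\cap t$, for each $t\in G$ with $\ell(y)\not\subseteq t$;
- $(y,z)$ with label $\ell(y)$, for each child $z$ of $y$ in $p$.

Let $\pi$ send the weak copies of $y$ to $y$ and be the identity on $p^+$. The role assertions of $\mathcal F$ are all $R(u,u')$ such that
$$R(\pi(u),\pi(u'))\in p^+,\qquad\exists R\in\ell(u),\qquad\exists R^-\in\ell(u'),$$
*except* the assertions $R((y,z),z)$ with $R\sqsubseteq_{\mathcal H}R_z$. For each weak copy $u$ of $x$, let $\mathcal F_u$ be $\mathcal F$ with answer element $u$.

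For the analysis, let $q$ be a disjunct of $q_T$. Obtain $q^G$ from $q$ by closing the role assertions under $\sqsubseteq_{\mathcal H}$ and replacing the label of each variable $v$ by
$$\ell^G(v)=\bigcap\{t\in G\mid \ell(v)\subseteq t\}.$$
The empty intersection is the set of all basic concepts.

**Lemma 8.**

1. *Each $\mathcal F_u$ is $\mathcal H$-saturated, and $\pi$ is a homomorphism $\mathcal F_u\to\mathcal U_{p,\mathcal H}$.*
2. *There is no homomorphism $s:p\to\mathcal F_u$ such that $\pi\circ s$ is the identity.*
3. *If $q$ supports $p$ and all $\mathcal F_u$ are negative, then $p\to q^G$.*

Point 3 is the central property. Its hypothesis concerns the unknown ontology $\mathcal O$, while its conclusion is a plain homomorphism in which $\mathcal O$ plays no role.

**The generalize subroutine.** Each phase starts with $G=\emptyset$, with one exception. If all concept inclusions have width one, then unions of $\mathcal H$-closed sets are $\mathcal H$-closed. In that case the phase starts with the family that contains, for each $B\notin\mathrm{cl}_{\mathcal H}(\top)$, the largest $\mathcal H$-closed set $t_B$ that omits $B$. On input $\mathcal A$, do the following.

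1. Add all labels of the skeleton of $\mathcal U_{\mathcal A,\mathcal H}$ to $G$, and set $p:=\text{treeify}(\mathrm{sat}_{\mathcal H}(\mathcal A))$.
2. While some $\mathcal F_u$ built from $p$ and $G$ is positive, apply treeify to it to obtain $g:p'\to\mathcal F_u$, call compare$(p',p,\pi\circ g)$, and set $p:=p'$.
3. Return $p$.

If $m=1$ is known, the returned candidate replaces the previous member of $\Phi$.

**Lemma 9.** *The subroutine runs in polynomial time, and a phase adds at most $m(n\beta+1)$ candidates. If all concept inclusions in $\mathcal P$ have width one, a phase adds at most $m$ candidates.*

Every equivalence query of a phase except the last adds a candidate, so Theorem 3 follows. For $k=0$ and $m=1$, the second equivalence query allowed by Point 3 of the theorem is always confirmed and can be omitted. This recovers the single equivalence query of [12]. For larger $k$, the bound is optimal up to a logarithmic factor when $m=1$.

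**Theorem 4.** *For all $c,s\ge1$, there is a pool of $4cs$ inclusions between concept names and a family of targets with the following properties. Each target has $k=2cs$, and its query is a conjunction of $c(s+1)$ concept atoms on one variable. Every deterministic learner poses, for some target, at least $2^s-1$ queries in total or at least $c$ equivalence queries, whatever hypotheses it uses.*

With $c=1$, we see that exponentially many queries are needed if only membership queries are allowed. This holds even without disjointness constraints, in contrast to the case of known ontologies [12]. Taking $s$ to be a sufficiently large multiple of $\log c$ shows that a learner with polynomially many queries needs $\Omega(k/\log k)$ equivalence queries.

## 6 Outlook

We do not know whether the reasoner in Theorem 3 can be avoided. It is needed only to find the axiom to blame for a negative counterexample. Nested concepts on right-hand sides are covered only when they occur in a given pool, and it is natural to ask whether they can be discovered without one. Our results do not cover functional roles or cyclic queries under role inclusions. Finally, EL ontologies in normal form also have only polynomially many axioms over a given signature, which makes them a natural next case for Algorithm 1.

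## References

1. A. V. Aho, M. J. Corasick. Efficient string matching: an aid to bibliographic search. Commun. ACM 18(6), 1975.
2. D. Angluin. Learning k-bounded context-free grammars. Technical report, Yale University, 1987.
3. D. Angluin. Queries and concept learning. Mach. Learn. 2(4), 1988.
4. D. Angluin, M. Frazier, L. Pitt. Learning conjunctions of Horn clauses. Mach. Learn. 9, 1992.
5. A. Artale, D. Calvanese, R. Kontchakov, M. Zakharyaschev. The DL-Lite family and relations. J. Artif. Intell. Res. 36, 2009.
6. M. Bienvenu, B. ten Cate, C. Lutz, F. Wolter. Ontology-based data access: a study through disjunctive Datalog, CSP, and MMSNP. ACM Trans. Database Syst. 39(4), 2014.
7. D. Calvanese, G. De Giacomo, D. Lembo, M. Lenzerini, R. Rosati. Tractable reasoning and efficient query answering in description logics: the DL-Lite family. J. Autom. Reason. 39(3), 2007.
8. B. ten Cate, V. Dalmau. Conjunctive queries: unique characterizations and exact learnability. ICDT 2021.
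9. B. ten Cate, V. Dalmau, P. G. Kolaitis. Learning schema mappings. ACM Trans. Database Syst. 38(4), 2013.
10. V. Feldman. Hardness of approximate two-level logic minimization and PAC learning with membership queries. STOC 2006.
11. M. Funk, J. C. Jung, C. Lutz. Actively learning concepts and conjunctive queries under EL$^r$-ontologies. IJCAI 2021.
12. M. Funk, J. C. Jung, C. Lutz. Actively learning ELI queries under DL-Lite ontologies. DL 2021.
13. M. Funk, J. C. Jung, C. Lutz. Exact learning of ELI queries in the presence of DL-Lite-Horn ontologies. DL 2022.
14. M. Funk, J. C. Jung, C. Lutz. Frontiers and exact learning of ELI queries under DL-Lite ontologies. IJCAI 2022.
15. M. Grosser, C. Lutz. Fitting Horn DL ontologies to ABox and query examples: a tale of simulation quantifiers and finite models. arXiv:2604.26976, 2026.
16. S. Kikot, R. Kontchakov, M. Zakharyaschev. On (in)tractability of OBDA with OWL 2 QL. DL 2011.
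17. B. Konev, C. Lutz, A. Ozaki, F. Wolter. Exact learning of lightweight description logic ontologies. J. Mach. Learn. Res. 18, 2018.
18. B. Konev, A. Ozaki, F. Wolter. A model for learning description logic ontologies based on exact learning. AAAI 2016.
19. A. Ozaki, C. Persia, A. Mazzullo. Learning query inseparable ELH ontologies. AAAI 2020.
20. E. Y. Shapiro. Algorithmic Program Debugging. MIT Press, 1983.

## A Proofs for Section 3

**Proof of Lemma 1.** Let $\mathcal I$ be the initial part. Its construction splits into polynomially many steps $\mathcal A=\mathcal B_0\subseteq\dots\subseteq\mathcal B_j=\mathcal I$ of two kinds.

- A *logical step* adds $\langle\top\rangle$, derives $\langle B\rangle$ from $B(a)$, derives $\langle\exists R^-\rangle$ from $\langle\exists R\rangle$, or adds a fresh witness for an assertion $\exists R(a)$ or $\langle B\rangle$.
- An *$\alpha$-step* adds a concept assertion, a role assertion, or a fresh tree $\exists R.C$ that is demanded by the single inclusion $\alpha\in\mathcal H$.

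The rule $\langle B\rangle\Rightarrow\langle B'\rangle$ is carried out by creating $c_B$ and closing its label step by step.

If step $i$ is logical, or an $\alpha$-step with $\alpha\in\mathcal O$, then $\mathcal B_i\to\mathcal U_{\mathcal B_{i-1},\mathcal O}$. By (1), such a step cannot lead from a negative to a positive structure. Pose a membership query for each $\mathcal B_i$. If $\mathcal I$ is positive, the first step with a positive result is an $\alpha$-step with $\alpha\notin\mathcal O$. If $\mathcal I$ is negative, it is satisfiable w.r.t. $\mathcal O$, so the constraint that it violates is not in $\mathcal O$. ∎

**Lemma 10.** *Let $\mathcal H'\subseteq\mathcal H$, let $p$ be $\mathcal H$-saturated, and let $h:q\to\mathcal U_{p,\mathcal H'}$ miss an element $y$ of $p$. In the tree setting, assume that $q$ is connected. Then $y$ is not an answer element, and $h$ can be turned into a homomorphism $q\to\mathcal U_{p-y,\mathcal H'}$ in polynomial time.*

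**Proof.** Answer elements are in the image of every homomorphism. By (U2), $\mathcal U_{p-y,\mathcal H'}$ is $\mathcal U_{p,\mathcal H'}$ without $y$ and the tree attached to $y$. In the tree setting, the image of $h$ is connected and contains the answer element, so it avoids that tree. In the UCQ setting, replace each value $yRw$ of $h$ by $c_{\exists R^-}w$, using (U4). ∎

**Proof of Lemma 2.** A candidate $p$ is satisfiable w.r.t. $\mathcal H$, hence w.r.t. $\mathcal O$. As it is positive, some disjunct has a homomorphism to $\mathcal U_{p,\mathcal O}$. If this missed an element $y$ of $p$, then $p-y$ would be positive by Lemma 10. So $p$ has at most $n$ elements. ∎

**Proof of Lemma 3.** Suppose that $g$ misses an element $y$ of $p$. Lemma 10 gives a homomorphism $p'\to\mathcal U_{p-y,\mathcal H}$. Compute an initial part that contains its image. This part is positive because $p'$ is, while $p-y$ is negative. Lemma 1 yields an axiom of $\mathcal H\setminus\mathcal O$.

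Otherwise $p'$ has at least as many elements as $p$. If it has more, its rank is higher. If it has equally many, then $g$ is a bijection onto $p$. By (U2), it maps the assertions of $p'$ injectively to those of $p$. So $p'$ has fewer assertions, or $g$ is an isomorphism. ∎

## B Proofs for Section 4

**Proof of Lemma 4.** Write $\mathcal U=\mathcal U_{\mathcal A,\mathcal H}$. Fix a spanning forest of the underlying graph of $p$, and one role assertion for each of its edges. For $y,z$ in the same component, let $w(y,z)$ be the word of roles along the forest path from $y$ to $z$, *reduced* by repeatedly cancelling factors $RR^-$. Let $W$ consist of all words of length at most one and all factors of the words $R\,w(y,z)\,S$, for roles $R,S$. This set has polynomial size and is closed under factors. Call a trace $dw$ *exact* if $w\in W$. Obtain $\mathcal I$ by expanding all exact traces.

Let $\sigma(w)$ be the longest suffix of $w$ that is in $W$. Let $K$ be the number of elements of $p$ plus three. Define
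$$\mu(dw)=\begin{cases}dw&\text{if }w\in W,\\ (\sigma(w),\ |w|\bmod K)&\text{otherwise,}\end{cases}$$
and let $\mathcal M=\mathcal M(p,\mathcal A)$ be the image of $\mathcal U$ under $\mu$. This gives Point 1. Traces that are identified end in the same role and thus have the same label, so $\mathcal M$ is $\mathcal H$-saturated.

If $w\notin W$, then $wR\notin W$ and $\sigma(wR)=\sigma(\sigma(w)R)$. Hence $\mu(\tau)$ determines which traces $\tau R$ exist and what their images are. A search from the origins therefore computes $\mathcal M$ in polynomial time.

Each element $e=\mu(dw)$ has a well-defined word $\sigma(e)=\sigma(w)$ and *level* $|w|\bmod K$. Call $R(e,e')$ *downward* if it is the image of some $R(\tau,\tau R)$. In that case the level increases by one modulo $K$, and for all words $u$ with $uR\in W$,
$$\sigma(e)\text{ ends in }u\iff\sigma(e')\text{ ends in }uR.\tag{3}$$
Indeed, both sides say that $\tau$ ends in $u$. In particular, $\sigma(e')$ ends in $R$.

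For Point 2, let $s:p\to\mathcal M$. The structures $\mathcal M$ and $\mathcal I$ have the same assertions $\langle B\rangle$, so we can treat each component of $p$ separately.

*Case 1: $s$ maps some element $y_0$ of the component to an origin.* This includes all components with an answer element. We claim that $s(z)=s(y)\,w(y,z)$, where $y$ is the last element on the forest path from $y_0$ to $z$ that is mapped to an origin. This is clear for $y_0$. Suppose it holds for $z$, and let $R(z,z')$ be the next forest assertion. As $s(z)$ is exact, it is its own only preimage. So $s(z')$ is the image of an $R$-neighbor of $s(z)$ in $\mathcal U$. By (U4), that neighbor is an origin or the trace $s(y)\,w(y,z')$. Both are exact, and the claim follows. Since $\mathcal M$ and $\mathcal I$ agree on exact traces, $s$ maps the component homomorphically to $\mathcal I$.

*Case 2: no element of the component is mapped to an origin.* Then every role assertion of the component, read in the appropriate direction, has a downward image. Assign integer heights so that each forest assertion with a downward image increases the height by one. For any other assertion with a downward image, the height difference is congruent to 1 modulo $K$ and has absolute value less than $K-3$. So it also equals 1.

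Let $y_0$ have minimal height, which we take to be 0. Let $R_0$ be the last role of $\sigma(s(y_0))$, and write $u_z=w(y_0,z)$. We show along the forest that
$$|u_z|\text{ is the height of }z,\quad\text{and}\quad\sigma(s(z))\text{ ends in }R_0u_z.$$
This holds for $y_0$. Suppose it holds for $z$, and let $R(z,z')$ be the next forest assertion.

- Suppose that $R(s(z),s(z'))$ is downward. Then $\sigma(s(z'))$ ends in $R_0u_zR$ by (3). This word is a factor of a trace and hence reduced, so $u_{z'}=u_zR$.
- Otherwise $R^-(s(z'),s(z))$ is downward, and $z$ has positive height. Then $u_z=u'R^-$ for some $u'$. So $u_{z'}=u'$, and $\sigma(s(z'))$ ends in $R_0u'$ by (3).

As $R_0u_z$ is a factor of a trace, (U4) shows that $c_{\exists R_0^-}u_z$ is an exact trace with the same label as $s(z)$. Map $z$ to this trace. Consider any assertion $R(z,z')$ with a downward image. By (3), $\sigma(s(z'))$ ends in $R_0u_zR$, and it also ends in $R_0u_{z'}$. These words have the same length, so $u_{z'}=u_zR$. The new map thus preserves the assertion. ∎

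**Proof of Lemma 5.** The product $\hat p\times\mathcal M$ is $\mathcal H$-saturated. A new $R$-edge starts only at a pair whose label already contains $\exists R$. Saturation gives $dR$ the label $\mathrm{cl}_{\mathcal H}(\exists R^-)$. The assertions $\langle B\rangle$ for the members of this label are already in the product, because $\langle\exists R\rangle$ is. Nothing else is added, and Point 1 follows.

For Point 2, let $h:q\to\mathcal U_{p,\mathcal O}$ and $h':q\to\mathcal M$. The origins of $\mathcal U_{p,\mathcal O}$ are the elements of $\hat p$, possibly with smaller labels. We may assume that $h$ maps some variable of each component of $q$ to an origin. Otherwise the image of the component has a topmost trace $\tau R$, and we shift the image by (U4) so that $\tau R$ becomes $c_{\exists R^-}$.

We define $g:q\to\mathcal U_{p\otimes\mathcal M,\mathcal O}$. If $h(v)$ is an origin, let $g(v)=(h(v),h'(v))$. Now suppose that $h(v)=dRw$ with $d$ an origin. By connectedness, $h$ maps some atom $R(v_1,v_2)$ to $R(d,dR)$. For *every* such atom, $\exists R$ is in the labels of both $d$ and $h'(v_1)$, so $R((d,h'(v_1)),dR)$ is an assertion of $p\otimes\mathcal M$. In particular, $dR$ is an element of $p\otimes\mathcal M$, and its label contains $\mathrm{cl}_{\mathcal O}(\exists R^-)$. Let $g(v)$ be the trace that starts at this element and continues with $w$.

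Atoms that $h$ maps among the origins are preserved by the product. Atoms that $h$ maps between an origin and a non-origin were just checked. All others are preserved by (U4). So $p\otimes\mathcal M$ is positive. ∎

**Proof of Lemma 6.** Initially $p\to\mathcal U_{\mathcal A,\mathcal H}$. By Lemma 5 and (U1), every $p\otimes\mathcal M$ then maps to $\mathcal U_{\mathcal A,\mathcal H}$ as well, and so does every later value of $p$. By (2), all these structures are satisfiable w.r.t. $\mathcal H$. The results of minimize are therefore candidates. Each restart increases the rank of $p$, so there are at most $N$ restarts and the running time is polynomial.

Consider the last pass, and let $q$ support both $p$ and $p_i$. Then
$$q\to\mathcal U_{p_i,\mathcal O}\to\mathcal U_{p_i,\mathcal H}\to\mathcal M(p,p_i).$$
By Lemma 5, $p\otimes\mathcal M(p,p_i)$ is positive. As there was no restart, Step 3 was executed for $p_i$. If it found no wrong axiom, then $p$ has higher rank than $p_i$ or is isomorphic to it. An isomorphism would give $p_i\to\mathcal U_{\mathcal A,\mathcal H}$, contradicting (2). ∎

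**Proof of Theorem 2.** Feldman [10] shows that, unless NP = RP, DNF formulas are not PAC learnable in polynomial time with DNF hypotheses, even with membership queries. Equivalence queries can be simulated by sampling [3]. It thus suffices to turn a learner as in the theorem into a polynomial time exact learner for DNF formulas that uses DNF hypotheses.

Let $\varphi$ be a DNF over $x_1,\dots,x_s$, $s\ge1$. The signature consists of the concept names $X_i^0,X_i^1,C_i$ for $1\le i\le s$, and $Y,Z$. The names $X_i^1$ and $X_i^0$ stand for $x_i$ and $\neg x_i$. The ontology $\mathcal O$ contains $T\sqsubseteq Y$ for each term $T$ of $\varphi$ and, for all $i$ and $b\in\{0,1\}$,
$$Y\sqcap X_i^b\sqsubseteq C_i,\qquad C_i\sqsubseteq Y,\qquad C_1\sqcap\dots\sqcap C_s\sqsubseteq Z,\qquad X_i^0\sqcap X_i^1\sqsubseteq Z.$$
For an assignment $\nu$, let $t_\nu=\{X_i^{\nu(x_i)}\mid 1\le i\le s\}$. Whether an example is positive depends only on the set $t$ of concept names at its answer element. The first applicable case below decides it.

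1. If $t$ contains $Z$, or both $X_i^0$ and $X_i^1$ for some $i$, it is positive.
2. If $t$ contains none of $X_i^0,X_i^1,C_i$ for some $i$, it is negative.
3. If $t$ contains $Y$ or some $C_i$, it is positive.
4. Otherwise $t=t_\nu$ for some $\nu$, and it is positive iff $\nu$ satisfies $\varphi$.

So membership queries can be answered using membership queries to $\varphi$. Moreover, every proper superset of a set $t_\nu$ is positive.

Consider a hypothesis $(\mathcal H,q)$, and identify sets of concept names with one-element structures. Let $\psi$ be true at $\nu$ iff $t_\nu$, viewed as an interpretation, violates an axiom of $\mathcal H$ or satisfies $q$. Each axiom and each disjunct contributes at most one term, so $\psi$ is a DNF that can be computed in polynomial time. Pose it as an equivalence query. If it is confirmed, we are done. Otherwise we obtain $\nu$ with $\psi(\nu)\ne\varphi(\nu)$.

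If the hypothesis classifies $t_\nu$ as $\psi$ classifies $\nu$, then $t_\nu$ is a counterexample to the hypothesis. This is always so when $\psi(\nu)$ is false, since then $t_\nu$ is a model of $\mathcal H$ that falsifies $q$. In the remaining case, $\psi(\nu)$ is true and the hypothesis rejects $t_\nu$. Then $t_\nu$ must violate an inclusion of $\mathcal H$. Closing it under $\mathcal H$ gives a proper superset that the hypothesis also rejects. This superset is positive, and thus a counterexample.

We treat the learner's final output as one more hypothesis. It has no counterexample, so its DNF $\psi$ is confirmed. ∎

## C Proofs for Section 5

**Proof of Lemma 7.** We maintain a number $j$, an $\mathcal H$-tree $T$ of depth at most $j$, and a homomorphism $g:T\to\mathcal B$ with $\ell(y)=\ell(g(y))$ for all $y$. Obtain $T[j]$ by gluing a fresh copy of $\mathcal B$ to each node $y$ of depth $j$, identifying $y$ with the copy of $g(y)$. Then $T[j]$ is $\mathcal H$-saturated and maps to $\mathcal B$, so it is satisfiable w.r.t. $\mathcal H$. We keep $T[j]$ positive. Initially $j=0$ and $T$ is a single node, so that $T[0]$ is isomorphic to $\mathcal B$. We alternate between two operations.

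*Prune.* Delete subtrees of $T$ at non-root nodes, along with their copies of $\mathcal B$, as long as $T[j]$ stays positive. If no node of depth $j$ remains, return $T$ and $g$.

*Grow.* For each node $y$ of depth $j$ and each assertion $R(g(y),e)$ of $\mathcal B$, with $R$ a role, give $y$ a child $z$ with $R_z=R$, $g(z)=e$, and label $\ell(e)$. Then increase $j$ by one.

We show that growing preserves positivity. Take a disjunct $q$ and $h:q\to\mathcal U_{T[j],\mathcal O}$. Extend the map $T[j]\to\mathcal B$ to $\hat g:\mathcal U_{T[j],\mathcal O}\to\mathcal U_{\mathcal B,\mathcal O}$. Follow each branch of $q$ from the root, and keep $h$ until it first maps an atom $R(v,v')$, with $v'$ a child of $v$, to an assertion of a glued copy. At that point $h(v)$ is the node $y$ at which the copy is glued, and $R(g(y),\hat g(h(v')))$ is in $\mathcal B$. Growing creates a child $z$ of $y$ for this assertion. Use $\hat g\circ h$ to map the whole subtree of $q$ at $v'$ into the universal model of the copy glued at $z$. By (U2), this defines a homomorphism to the universal model of the grown structure.

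After pruning, take again a homomorphism from a disjunct to $\mathcal U_{T[j],\mathcal O}$. If it missed a node of $T$, then by connectedness it would miss everything below that node, and by (U2) we could have pruned further. So $T$ has at most $n$ nodes. The procedure therefore grows at most $n$ times, and all structures have polynomial size.

The returned tree equals $T[j]$ and is positive. If some $T-y$ were positive, then by connectedness we could have pruned the subtree at $y$. So $T$ is a candidate. ∎

**Proof of Lemma 8.** *Point 1.* The labels of $\mathcal F$ are intersections of $\mathcal H$-closed sets and thus closed. Let $R(u,u')\in\mathcal F$ and $R\sqsubseteq_{\mathcal H}S$. Then $S(u,u')$ satisfies the three displayed conditions. If it were one of the exceptions, in either direction, then so would be $R(u,u')$. Hence $\mathcal F$ is saturated. The map $\pi$ is a homomorphism to $p^+$ by definition.

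*Point 2.* Suppose that $s$ exists. It maps the root to a weak copy. Let $y$ be a deepest node of $p$ that is mapped to a weak copy. As $s$ preserves labels, $s(y)=(y,z)$ for a child $z$ of $y$. By the choice of $y$, we have $s(z)=z$. But $R_z((y,z),z)$ is not in $\mathcal F$, a contradiction.

*Point 3.* Let $h:q\to\mathcal U_{p,\mathcal O}$ and assume that $p\not\to q^G$. We show that some $\mathcal F_u$ is positive. Say that $y\in p$ *fits* a variable $v$ if the subtree of $p$ at $y$ maps to $q^G$ with $y\mapsto v$. Since the edges of $q^G$ are closed under $\sqsubseteq_{\mathcal H}$, this holds iff $\ell(y)\subseteq\ell^G(v)$ and each child $z$ of $y$ fits some $R_z$-neighbor of $v$ in $q^G$. For each variable $v$ with $h(v)=y\in p$, define $g(v)$ by the first applicable case.

- If $y$ fits $v$, let $g(v)=y$.
- If $\ell(y)\not\subseteq\ell^G(v)$, choose $t\in G$ with $\ell(v)\subseteq t$ and $\ell(y)\not\subseteq t$. Let $g(v)=(y,t)$.
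- Otherwise, choose a child $z$ of $y$ that fits no $R_z$-neighbor of $v$ in $q^G$. Let $g(v)=(y,z)$.

By (U2), $\ell(v)\subseteq\ell(y)$. So $\ell(v)\subseteq\ell(g(v))$ in all three cases.

Since $\mathcal O\subseteq\mathcal H$, every concept attached to an element of $p$ when it is expanded under $\mathcal O$ is also attached to it in $p^+$. By (U1), there is thus a homomorphism $f:\mathcal U_{p,\mathcal O}\to\mathcal U_{p^+,\mathcal O}$ that fixes $p$ and maps all other neighbors of elements of $p$ into $p^+\setminus p$. By (U2), $\mathcal U_{p^+,\mathcal O}$ is contained in $\mathcal U_{\mathcal F,\mathcal O}$. For $h(v)\notin p$, let $g(v)=f(h(v))$. This also preserves labels.

It remains to check each atom $R(v,v')$ of $q$. We already have $\exists R\in\ell(g(v))$ and $\exists R^-\in\ell(g(v'))$.

- If neither $h(v)$ nor $h(v')$ is in $p$, the atom is preserved by $f\circ h$.
- If exactly one is, say $h(v)$, then $g(v')\in p^+\setminus p$ and $R(h(v),g(v'))\in p^+$. No exception applies, so $R(g(v),g(v'))\in\mathcal F$.
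- If both are, then $R(h(v),h(v'))\in p$, and the atom is preserved unless an exception applies. Up to inverting the atom, an exception means that $g(v)=(y,z)$, $g(v')=z$, and $R\sqsubseteq_{\mathcal H}R_z$. Then $z$ fits the $R_z$-neighbor $v'$ of $v$ in $q^G$, contrary to the choice of $z$.

Since $p\not\to q^G$, the root of $p$ does not fit the answer variable. So $g$ maps that variable to a weak copy $u$ of the root, and $\mathcal F_u$ is positive. ∎

**Proof of Lemma 9.** By (2) and Point 1 of Lemma 8, every input to treeify meets the assumptions of Lemma 7, and $p\to\mathcal U_{\mathcal A,\mathcal H}$ holds throughout. If $\pi\circ g$ were an isomorphism onto $p$, then $g\circ(\pi\circ g)^{-1}$ would contradict Point 2 of Lemma 8. By Lemma 3, each iteration thus finds a wrong axiom or increases the rank. There are at most $N$ iterations.

Fix a phase and a disjunct $q$. Let $p$ and $p'$ be consecutive among the candidates that are added in this phase and supported by $q$. Let $G\subseteq G'$ be the families used for them, and let $\mathcal A'$ be the counterexample that led to $p'$. By Point 3 of Lemma 8, $p\to q^G$. Moreover,
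$$q\to\mathcal U_{p',\mathcal O}\to\mathcal U_{\mathcal A',\mathcal H}.$$
The last structure is $\mathcal H$-saturated, and by (U3) all its labels are in $G'$. The same map is therefore a homomorphism $q^{G'}\to\mathcal U_{\mathcal A',\mathcal H}$.

The candidate $p$ was in $\Phi$ when $\mathcal A'$ was returned, also in the variant for $m=1$. By (2), it does not map to $\mathcal U_{\mathcal A',\mathcal H}$. Hence $q^G\ne q^{G'}$. As $G$ grows, the labels $\ell^G(v)$ only shrink, and their total size is at most $n\beta$. So $q$ supports at most $n\beta+1$ of the candidates added in the phase. By Lemma 2, the phase adds at most $m(n\beta+1)$ candidates. Consequently $G$ stays of polynomial size, and the subroutine runs in polynomial time.

In the case of width one, every $\mathcal H$-closed set $t$ is the intersection of the sets $t_B$ with $B\notin t$. Adding closed sets to the initial family therefore never changes $q^G$. Each disjunct then supports at most one added candidate. ∎

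**Proof of Theorem 4.** For $1\le i\le c$, *block* $i$ consists of the concept names $Z_i$ and $X_{ij}^0,X_{ij}^1$ for $1\le j\le s$. The pool contains all inclusions $X_{ij}^b\sqsubseteq X_{ij}^{1-b}$ and $X_{ij}^b\sqsubseteq Z_i$. For $w\in\{0,1\}^s$, let $t_i(w)=\{X_{ij}^{w[j]}\mid 1\le j\le s\}$.

Words $w_1,\dots,w_c$ determine a target. Its query is the conjunction of all $Z_i$ and all names in the sets $t_i(w_i)$. Its ontology contains, for all $i,j$, the two inclusions with left-hand side $X_{ij}^{1-w_i[j]}$. An example with the set $t$ of concept names at its answer element is positive iff

- $t$ meets every pair $\{X_{ij}^0,X_{ij}^1\}$, and
- there is no $i$ such that the restriction of $t$ to block $i$ equals $t_i(w_i)$.

In particular, different choices of words give inequivalent targets.

The oracle answers as an adversary. Initially every block is *open*, and all $2^s$ words are possible for it. On a membership query with set $t$, it discards for each open block $i$ the word $w$, if there is one, for which $t$ restricts to $t_i(w)$. All remaining targets then agree on the answer.

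On an equivalence query, it picks an open block $i$ and a word $w$ that is still possible for it. It returns the one-element example that has $t_i(w)$ on block $i$ and all names of the other blocks. This example is negative iff $w_i=w$. If the hypothesis accepts it, the oracle fixes $w_i=w$ and closes the block. Otherwise it discards $w$. In both cases the example is a counterexample for all remaining targets.

After at most $2^s-2$ queries, of which at most $c-1$ are equivalence queries, some block is open and every open block has at least two possible words. Two inequivalent targets are then consistent with all answers, so the learner cannot stop. ∎
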